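# An Area Law for the Loss Landscape of One-Hidden-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two ReLU networks of width $m$ can be joined without increasing the loss once the width is doubled. We determine how many extra neurons are needed when the inputs lie in $\mathbb R^{d+1}$, $d\ge2$, and have a smooth angular density, as Gaussian inputs do. For the quadratic loss and arbitrary labels, we (i) prove that $O(m^{1-1/d})$ extra neurons connect every sublevel set exactly; (ii) prove that this order is optimal in every dimension; (iii) show that with a bounded number of extra neurons, the energy gap is at most an $O(m^{-1/d})$ fraction of the approximation error at width $m/2$. For targets of finite variation norm and endpoints of bounded norm, the gap is $O(m^{-1-4/d})$, whereas the approximation rate is $m^{-1-3/d}$. For cross-entropy or quadratic loss with an $\ell_1$-regularized second layer, we prove a gap of $o(m^{-1-3/d})$ with no extra neurons.

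**Keywords:** ReLU networks, overparameterization, sublevel set connectivity, energy gap, geometric separators, area law

## 1 Introduction

Independently trained networks can often be joined by paths of nearly constant loss (Draxler et al., 2018; Garipov et al., 2018). For one hidden layer, Freeman and Bruna (2017) proved that the loss increase along a best path, the *energy gap*, vanishes as the width grows. Baturin (2026a,b) extended this to convex Lipschitz losses and derived gap rates from approximation rates.

These proofs compress one network, write a second network into the freed neurons, and interpolate the output weights. Two complete networks must then be stored at once. The price is either twice the width or a loss increase comparable to the error of a substantially narrower network. This leaves open whether barriers are really as large as the approximation error.

We show that they are smaller. The first network can be exchanged for the second region by region on the sphere of neuron directions, with extra neurons only along the boundary of the exchanged region. A good boundary through $m$ points in dimension $d$ passes close to about $m^{1-1/d}$ of them. Hence the name *area law*.

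**Contributions.**

1. **Exact connectivity.** Any two networks of width $m$ are joined in width $m+Cm^{1-1/d}$ with no increase of the quadratic population loss (Theorem 6). The constant depends only on the input distribution. The target, the loss level and the weights are arbitrary.
2. **Energy gaps below the approximation error.** With a bounded number of extra neurons, the gap is $O(m^{-1/d})$ times the approximation error at width $m/2$. It is zero at all levels attainable at that width (Theorem 7). We also give bounds at width exactly $m$, including for $\ell_1$-regularized cross-entropy (Corollary 8, Theorem 9).
3. **A matching lower bound.** For some targets, a relative gap of order $m^{-1/d}$ survives the addition of $cm^{1-1/d}$ neurons (Theorem 10).

## 2 Preliminary

**Network model.** Let $d\ge2$. A network of width $m$ computes
$$x\mapsto\sum_{i=1}^m\theta_i(w_i\cdot x)_+,\qquad w_i\in S^d,\quad\theta_i\in\mathbb R,\quad x\in\mathbb R^{d+1}.$$
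We describe it by the measure $\mu=\sum\theta_i\delta_{w_i}$, and write $f_\mu$ for its output and $\#\mu$ for its number of atoms. A network is widened by adding neurons with zero output weight.

**Loss function and regularization.** The objective is
$$F=\mathcal R(f_\mu)+\kappa\|\theta\|_1,\qquad \mathcal R(f)=\mathbb E\,\mathcal L(Y,f(X)),$$
with $\mathcal L$ convex in the prediction. Except in Lemmas 1–2 and Theorem 9, we take $\mathcal L(y,u)=(y-u)^2$, $\mathbb EY^2<\infty$ and $\kappa=0$. The inputs are assumed *regular*: there is a smooth positive function $a$ on $S^d$ such that
$$\mathbb E\big[|X|^2g(X/|X|)\big]=\int_{S^d}g\,a$$
for all continuous $g$. Every nondegenerate Gaussian distribution is regular.

**Loss sublevel sets.** Let $\Omega_m(\lambda)$ be the set of width-$m$ parameters with $F\le\lambda$. Let $e(m)$ be the infimum of $F$ over widths at most $m$, and $e(\infty)=\lim e(m)$. The energy gap $\operatorname{gap}_m(A,B)$ is the infimum, over width-$m$ paths from $A$ to $B$, of $\max F-\max\{F(A),F(B)\}$.

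**Notation.** Put $\gamma=1-1/d$ and $s=(d+3)/2$. We write $\|f\|^2=\mathbb Ef(X)^2$, $\mathbb P=S^d/\{\pm1\}$ and $C^{3/2}=C^{1,1/2}(\mathbb P)$. By Sobolev embedding, $H^s(\mathbb P)\subset C^{3/2}$. Unless stated otherwise, $c,C>0$ depend only on $d$ and $a$.

**The loss as a Sobolev norm.** Modulo linear functions, $f_\mu$ equals $\frac12\int|w\cdot x|\,d\mu(w)$, which depends only on the image of $\mu$ on $\mathbb P$. Define $K$ by
$$\|\mu\|_K^2=\int K\mu\,d\mu=\min_v\|f_\mu-v\cdot x\|^2 .$$

**(P1)** *$K$ is a positive, invertible, classical elliptic pseudodifferential operator of order $-2s$ on $\mathbb P$. Its principal symbol at $\xi\in w^\perp$ is $c_d|\xi|^{-2s}(a(\hat\xi)+a(-\hat\xi))$, where $\hat\xi=\xi/|\xi|$.*

This is the usual calculation for a weighted Radon transform (Quinto, 1980). One has $(\Delta_w+d)|w\cdot x|=2\delta(w\cdot x)$, the operator $\Delta+d$ is invertible on even functions, and
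$$\int_{S^d}a(x)\delta(w\cdot x)\delta(w'\cdot x)\,dx=\frac1{2\pi}\int_{w^\perp}e^{i\xi\cdot w'}\big(a(\hat\xi)+a(-\hat\xi)\big)|\xi|^{1-d}d\xi .$$
Minimizing over $v$ subtracts a smooth kernel of finite rank. Injectivity follows from that of the cosine transform on even functions.

Thus $\|\cdot\|_K$ is equivalent to the $H^{-s}$ norm. Its dual norm $\|\cdot\|_*$ comes from $\langle\psi,\phi\rangle_*=\int\psi K^{-1}\phi$ and is equivalent to the $H^s$ norm.

**Frequency decomposition.** The operator $P=K^{-1/(2s)}$ is elliptic of order one (Seeley, 1967). Take a smooth real dyadic decomposition $\sum_{k\ge0}\varphi_k^2=1$ of $[0,\infty)$. We use two standard facts of Littlewood–Paley theory (Taylor, 1981, Ch. XII; Seeger and Sogge, 1989; Triebel, 1992).

**(P2)** *For all $r,j,L$, the $j$-th derivatives of the kernel of $P^r\varphi_k(P)$ are at most $C_{r,j,L}2^{k(r+d+j)}(1+2^k\operatorname{dist})^{-L}$. Moreover, $\|P^r\varphi_k(P)\psi\|_\infty\le C_r2^{k(r-3/2)}\|\psi\|_{C^{3/2}}$.*

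Say that $g$ has *level $k$ and size $t$* on a set if $|\nabla^jg|\le t2^{k(j-3/2)}$ there for $0\le j\le d+3$.

**(P3)** *If each $g_k$ has level $k$ and size $1$, then $\|\sum g_k\|_{C^{3/2}}\le C$. If $g$ has level $k$, size $1$ and support in a ball of radius $2^{1-k}$, then $\|g\|_*\le C$ and $|\langle\psi,g\rangle_*|\le C\|\psi\|_{C^{3/2}}$.*

For the last bound, $g$ has bounded norm in $B^{d+3/2}_{1,1}$. The operator $K^{-1}$ maps this space into $B^{-3/2}_{1,1}$, whose dual is $C^{3/2}$.

**Elementary moves.** The next two lemmas use standard ideas, the first from Freeman and Bruna (2017) and the second from zonoid approximation (Matoušek, 1996; Siegel, 2023).

**Lemma 1 (Chains)**
*Suppose consecutive measures among $\mu_0,\dots,\mu_T$ together occupy fewer than $M$ points. Then any width-$M$ parameters representing $\mu_0$ and $\mu_T$ are joined by a path on which $F$ is at most its largest value at the endpoints and the $\mu_i$.*

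**Proof** Merge repeated rows. For each step, move idle rows to the required directions and interpolate the output weights, using convexity. Finally, one idle neuron realizes any permutation: it copies a row, takes over its weight, and leaves that row idle. ■

**Lemma 2 (Deleting a neuron)**
*Suppose $a$ is bounded and $\mathcal R(f+v)\le\mathcal R(f)+\mathcal R'(f)v+C\|v\|^2$ on networks of bounded $\ell_1$ norm. Let $\|\theta\|_1\le R$, and let $p$ atoms be covered by at most $p/(4d+8)$ sets of diameter $\rho\le1$. Then a linear change of output weights deletes an atom and raises $F$ by at most $CR^2p^{-2}\rho^3$. In particular, if $\#\mu=p$ is large, one deletion costs at most $CR^2p^{-2-3/d}$.*

**Proof** At least $p/4$ of the atoms have a common sign and absolute weight at most $2R/p$. Some $d+2$ of these lie in one set. They satisfy a nontrivial relation $\sum c_iw_i=0$, whose coefficients have both signs.

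Change their weights by $tc_i$. In either direction some weight reaches zero. Until then the penalty is affine in $t$, and their total absolute weight is $O(R/p)$ because $\sum\theta_iw_i$ is fixed. The output changes only where $|w_1\cdot x|\le\rho|x|$, and there by $O(R\rho|x|/p)$. Choose the direction in which the first-order change of $F$ is nonpositive. For the last claim take $\rho=Cp^{-1/d}$. ■

## 3 Quadratic Loss: Connectivity and Path Construction

We first divide the neurons by a boundary that few of them are close to, at any scale. The construction adapts sphere separators (Miller et al., 1997), in the random-radius form of Har-Peled (2011).

Let $E$ be a multiset of $p$ points of $\mathbb P$, with multiplicities at most two, and let $\omega:E\to[-1,1]$. For $k\ge0$, fix a maximal $2^{-k}$-separated subset $Z_k\subset E$.

**Lemma 3 (Balanced separator)**
*There are signs $\sigma:E\to\{\pm1\}$ and smooth functions $\sigma_k:\mathbb P\to[-1,1]$ such that:*

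1. *$|\sum_E\sigma|\le C$ and $|\sum_E\sigma\omega|\le C$;*
2. *$|\nabla^j\sigma_k|\le C_j2^{kj}$, and $\sigma_k=\sigma$ on $E$ for large $k$;*
3. *if $\ell_k(z)\in[0,\infty]$ is the largest radius of an open ball about $z$ on which $\sigma_k$ and $\sigma_{k+1}$ equal the same constant, then*
$$\sum_k\sum_{z\in Z_k}(1+2^k\ell_k(z))^{-d-1}\le Cp^\gamma.\tag{1}$$

**Proof**

*Step 1: A tree of balls.* Choose $D$ so that every ball of radius $2r$ is covered by $D/2$ balls of radius $r/2$. Starting from $E$, split each set $E_v$ of size $p_v>3D$ as follows.

Let $B(o_v,r_v)$ be a smallest closed ball containing at least $p_v/D$ of its points. Then $r_v>0$. By minimality, for every $\rho_v\in[r_v,2r_v]$ the ball $B(o_v,\rho_v)$ contains between $p_v/D$ and $p_v/2$ of the points. Its inside and outside define the two children of $v$.

Let $E_v^+$ consist of $E_v$ and the centers of all ancestors of $v$, and let $p_v^+$ be its size. Define the margin $h_v(z)=|\operatorname{dist}(z,o_v)-\rho_v|$ and the cost
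$$N_v=\sum_{k:\,2^{-k}\le4r_v}\ \sum_{\substack{z\in Z_k\\ \operatorname{dist}(z,E_v^+)\le2^{-k}}}(1+2^kh_v(z))^{-d-1}.$$
Take $\rho_v$ uniformly at random and put $t=2^kr_v$. A point within $4r_v$ of $o_v$ contributes at most $C/t$ in expectation. A point at distance about $2^ir_v$, $i\ge2$, contributes at most $C2^{-i(d+1)}/t$. Within distance $2^ir_v$ the inner sum has at most $C2^{id}\min(p_v^+,t^d)$ terms. Summing over $i$ and over the dyadically spaced $t\ge1/4$ gives
$$\mathbb EN_v\le C\sum_t t^{-1}\min(p_v^+,t^d)\le C(p_v^+)^\gamma .$$
Fix a radius satisfying such a bound, with all margins on $E$ positive.

*Step 2: Balancing.* List the points leaf by leaf and consider cyclic intervals of length $\lfloor p/2\rfloor$. Their $\omega$-sums average to $\frac12\sum\omega+O(1)$, and consecutive sums differ by at most $2$. So one interval has sum $\frac12\sum\omega+O(1)$. Move its ends to leaf boundaries, and let $\sigma=1$ exactly on this interval. This gives item 1.

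Collapse every subtree of constant sign to a leaf. The remaining inner nodes lie on two paths from the root, along which $p_v$ decreases geometrically. Since $p_v^+\le p_v+C\log p$, their total cost is at most $Cp^\gamma$.

*Step 3: Smoothing.* Route each $w\in\mathbb P$ through the collapsed tree, treating balls of radius less than $2^{-k}$ as empty, and record the sign of its leaf. Average this function with a smooth probability kernel of radius $2^{-k}$ to obtain $\sigma_k$. Item 2 follows.

Every node $v$ on the route of $z\in E$ satisfies $\operatorname{dist}(z,E_v^+)\le2^{-k}$. Indeed, $z\in E_v$ until the route ignores a small ball containing $z$. After that, the center of this ball belongs to $E_v^+$.

Let $h$ be the least margin $h_v(z)$ among nodes on the route with $\rho_v\ge2^{-k-1}$. If $h>4\cdot2^{-k}$, all points of $B(z,h)$ follow this same route at both levels $k$ and $k+1$. Hence $\ell_k(z)\ge h/2$. In all cases, the summand in (1) is at most $C(1+2^kh)^{-d-1}$. So the sum is at most $C\sum_vN_v$. ■

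The next lemma is the main estimate. A function that vanishes at a few prescribed points can be multiplied by the signs $\sigma$ on $E$ at only an additive cost in squared norm.

**Lemma 4 (Changing signs)**
*There are an integer $1\le N\le Cp^\gamma$ and a set $\Gamma\subset\mathbb P$ of at most $N$ points with the following property. For every $\psi\in H^s$ vanishing on $\Gamma$, some $\tilde\psi\in H^s$ satisfies*
$$\tilde\psi=\sigma\psi\ \text{ on }E,\qquad\|\tilde\psi\|_*^2\le\|\psi\|_*^2+N\|\psi\|_{C^{3/2}}^2 .$$

**Proof** Call a pair $(k,z)$, $z\in Z_k$, *bad* if $\ell_k(z)<2^{1-k}$. For each bad pair, put into $\Gamma$ the point $z$ and $d$ points at distance $2^{-k}$ from it in orthogonal directions. By (1), $|\Gamma|\le Cp^\gamma$.

Normalize $\|\psi\|_{C^{3/2}}=1$ and define
$$u_k=P^s\varphi_k(P)\psi,\qquad T_k=P^{-s}\varphi_k(P),\qquad S_k=\sum_{j\le k}T_ju_j,\qquad\psi^\flat=\sum_kT_k(\sigma_ku_k).$$
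Then $S_k\to\psi$ uniformly. The map $u\mapsto(\varphi_k(P)u)_k$ is an isometry on $L^2$, and $|\sigma_k|\le1$. Therefore
$$\|\psi^\flat\|_*\le\|\psi\|_*.\tag{2}$$
By (P2), $T_ku_k$ and $T_k(\sigma_ku_k)$ have level $k$ and size $C$. Hence $\|\psi^\flat\|_{C^{3/2}}\le C$.

As in the paraproduct decomposition (Bony, 1981), set
$$e_k=\sigma_kT_ku_k-T_k(\sigma_ku_k)+(\sigma_{k+1}-\sigma_k)S_k .$$
The first and third terms add up to $\sigma_{k+1}S_k-\sigma_kS_{k-1}$, where $S_{-1}=0$. Consequently
$$\psi^\flat+\sum_ke_k=\sigma\psi\quad\text{on }E.\tag{3}$$

We claim that on $B(z,2^{1-k})$, $z\in Z_k$, the function $e_k$ has level $k$ and size $C(1+2^k\ell_k(z))^{-d-1}$.

- *The pair is not bad.* The third term vanishes on this ball. The other two equal $T_k((\sigma_k(z)-\sigma_k)u_k)$. The argument of $T_k$ vanishes on $B(z,\ell_k(z))$, so (P2) gives the claim.
- *The pair is bad.* The zeros of $\psi$ on $\Gamma$ give $|\nabla^j\psi|\le C2^{k(j-3/2)}$ on the ball for $j=0,1$. Summing over levels above $k$ gives the same bounds for $\psi-S_k$. Summing over levels up to $k$ bounds $\nabla^jS_k$ for $j\ge2$. So $S_k$, and hence $e_k$, has level $k$ and size $C$ there.

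Choose smooth functions $\zeta_{k,z}$ supported in $B(z,2^{1-k})$, with $|\nabla^j\zeta_{k,z}|\le C_j2^{kj}$ and $\sum_{z\in Z_k}\zeta_{k,z}=1$ on $E$. Put
$$\phi=\sum_{k,z}\zeta_{k,z}e_k,\qquad\tilde\psi=\psi^\flat+\phi.$$
By (3), $\tilde\psi=\sigma\psi$ on $E$. The balls at each level have bounded overlap, so $\|\phi\|_{C^{3/2}}\le C$. By (1) and (P3), the series for $\phi$ converges in $H^s$, and
$$\|\tilde\psi\|_*^2-\|\psi^\flat\|_*^2=\langle2\psi^\flat+\phi,\phi\rangle_*\le Cp^\gamma .$$
Together with (2), this proves the lemma. ■

**Lemma 5 (Sparse midpoint)**
*Let $A,B$ be networks and $p=\#(B-A)$. There is a network $H$ with*
$$F(H)\le\frac{F(A)+F(B)}2,\qquad\#H\le\frac{\#A+\#B}2+C_1p^\gamma,\qquad\#(H-A),\ \#(H-B)\le\frac p2+C_1p^\gamma .$$

**Proof** We may assume $p\ge1$. Put $\nu=B-A$. Apply Lemmas 3 and 4 to the image of $\operatorname{supp}\nu$ on $\mathbb P$, with $\omega=1_{\operatorname{supp}B}-1_{\operatorname{supp}A}$. We construct a measure $\xi$ such that
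$$\#\xi\le Cp^\gamma,\qquad\|f_{\sigma\nu+\xi}\|\le\|f_\nu\|.\tag{4}$$

*Step 1: A dictionary.* Let $\mathcal D$ consist of the measures $v$ on $\mathbb P$ with $\#v\le4$ and $\|v\|_K\le1$. Put $b(\psi)=\sup_{v\in\mathcal D}\int\psi\,dv$.

In charts, the $C^{3/2}$ norm is determined by values, difference quotients, and differences of two difference quotients divided by the square root of their distance. Each such functional has at most four atoms. Each is uniformly bounded on $C^{3/2}$, hence on $H^s$. Thus $\|\psi\|_{C^{3/2}}\le Cb(\psi)$. After enlarging $N$ by a constant factor, Lemma 4 holds with $b(\psi)$ in place of the Hölder norm.

*Step 2: Duality.* Let $\mathcal C$ be the closed convex hull of $\mathcal D$ in $H^{-s}$. Minimize
$$\|\sigma\nu+\eta+v\|_K^2+t^2/N$$
over measures $\eta$ supported on $\Gamma$, numbers $t\ge0$, and $v\in t\mathcal C$. This convex coercive problem attains its minimum $V$. At a minimizer, write $g=\sigma\nu+\eta+v$ and $\psi=Kg$. The first-order conditions are
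$$\psi|_\Gamma=0,\qquad\langle g,v\rangle_K=-t\,b(\psi),\qquad t=Nb(\psi).$$
Hence, by Lemma 4,
$$V=\|\psi\|_*^2+Nb(\psi)^2=\int\sigma\psi\,d\nu=\int\tilde\psi\,d\nu\le\sqrt V\,\|\nu\|_K .$$
So $V\le\|\nu\|_K^2\le\|f_\nu\|^2$.

*Step 3: Sampling.* If $t=0$, then $v=0$. Otherwise we use Maurey's argument (Pisier, 1981). Approximate $v/t$ by a finite convex combination from $\mathcal D$, and replace it by the average of $2N$ independent samples. This raises the expected value of $\|g\|_K^2$ by at most $t^2/(2N)$, plus an arbitrarily small error. Some sample therefore has squared norm below $V$. Lift it to the sphere and add two neurons representing the optimal linear function. This proves (4).

*Step 4: The midpoint.* Let $H_\pm=\frac12(A+B)\pm\frac12(\sigma\nu+\xi)$. The parallelogram law and (4) give
$$F(H_+)+F(H_-)\le F(A)+F(B).$$
Apart from $\pm\xi/2$, each $H_\pm$ agrees with $A$ on one sign class and with $B$ on the other. Item 1 of Lemma 3 gives the three counts. Take the one with smaller loss. ■

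**Theorem 6 (Area law)**
*Any two networks $A,B$ are joined in width*
$$\max(\#A,\#B)+C_2\,\#(B-A)^\gamma+1$$
*by a path on which $F\le\max\{F(A),F(B)\}$. In particular, for every $\lambda$, the set $\Omega_m(\lambda)$ lies in one path component of $\Omega_M(\lambda)$ whenever $M\ge m+Cm^{1-1/d}$.*

**Proof** We build a chain for Lemma 1 by induction on $p=\#(B-A)$. Choose $p_*$ so that $C_1p^\gamma\le p/4$ for $p\ge p_*$. For $p\le p_*$, the chain $A,B$ suffices if $C_2$ is large. Otherwise insert the midpoint of Lemma 5 and apply the induction hypothesis to both halves. The extra width is at most $C_1p^\gamma+C_2(3p/4)^\gamma+1$, which is at most $C_2p^\gamma+1$ for large $C_2$. ■

This recursion is the bisection scheme of Dynamic String Sampling (Freeman and Bruna, 2017), with Lemma 5 in place of retraining the midpoint.

## 4 Asymptotic Decay of the Energy Gap

We now reduce the number of extra neurons. The idea is to exchange a small part of a network for the corresponding part of a narrower one. Once that part exceeds a critical size, it frees more neurons than its boundary uses.

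**Theorem 7 (A bounded number of extra neurons)**
*Let $0<\epsilon<1$, and let $G$ be any network of width at most $(1-\epsilon)m$. Any $A,B\in\Omega_m(\lambda)$ are joined in width $m+C\epsilon^{1-d}$ by a path on which*
$$F\le\lambda+C\epsilon^{-1}m^{-1/d}\,(F(G)-\lambda)_+ .$$

**Proof** If $\epsilon m^{1/d}$ is bounded by a constant, Theorem 6 applies. We may therefore assume it is large.

*Step 1: Moving toward $G$.* Let $A_0=G$, and let $A_{j+1}$ be the midpoint of $A$ and $A_j$ given by Lemma 5. Put $x_j=2^{-j}m$, and consider the indices with $x_j\ge1$.

We have $\#(A_j-A)\le p_j$, where $p_0=2m$ and $p_{j+1}=\frac12p_j(1+2C_1p_j^{-1/d})$. While $p_j\ge p_*$, this sequence decreases geometrically, so the product of the factors in parentheses is bounded. Once below $p_*$, it stays there. Hence $p_j\le Cx_j$. Since $\gamma<1$, induction with Lemma 5 gives
$$\#A_j\le m-\epsilon x_j+Cx_j^\gamma,\qquad F(A_j)\le\lambda+2^{-j}(F(G)-\lambda)_+ .$$
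By Theorem 6, $A_j$ and $A_{j+1}$ are joined with zero gap in width
$$m-\tfrac12\epsilon x_j+Cx_j^\gamma\le m+C\epsilon^{1-d}.$$
The last $A_j$ differs from $A$ in $O(1)$ atoms, so it is joined to $A$ in this width too.

*Step 2: Crossing.* Choose $j$ with $C'm^\gamma/\epsilon\le x_j\le2C'm^\gamma/\epsilon$, for a large constant $C'$. Construct $B_j$ from $B$ in the same way. Both networks have at most $m-(C'-C)m^\gamma$ atoms, so Theorem 6 joins them in width $m$. The full path uses only indices at least $j$, and $2^{-j}\le2C'\epsilon^{-1}m^{-1/d}$. ■

**Corollary 8 (Energy gap at fixed width)**
*If $m$ is large and $A,B$ have width $m$ and $\|\theta\|_1\le R$, then*
$$\operatorname{gap}_m(A,B)\le Cm^{-1/d}\big(e(m/2)-e(\infty)\big)+CR^2m^{-2-3/d}.$$
*If moreover $\mathbb E[Y|X]=f_{\mu^*}(X)$ for a measure $\mu^*$ of total variation at most $R$, then $\operatorname{gap}_m(A,B)\le CR^2m^{-1-4/d}$.*

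**Proof** Free a constant number of neurons by Lemma 2. Then apply Theorem 7 with $\epsilon=1/3$ and $G$ nearly optimal at width $m/2$. For the second claim, $f_{\mu^*}$ is uniformly approximated on the sphere by $k$ neurons with error $CRk^{-1/2-3/(2d)}$ (Siegel, 2023, Theorem 1, applied to the positive and negative parts). ■

By comparison, $e(m)-e(\infty)\gtrsim m^{-1-3/d}$ whenever the image of $\mu^*$ on $\mathbb P$ has a nonzero continuous density. To see this, take a ball where that density is bounded away from zero. Place in it $m$ disjoint bumps of height one and radius comparable to $m^{-1/d}$, avoiding the neurons. Their sum $\psi$ has $|\int\psi\,d\mu^*|\gtrsim1$ and $\|\psi\|_*^2\lesssim m^{1+3/d}$.

With an $\ell_1$ penalty, the correction $\xi$ in Lemma 5 is no longer free. The next proof instead reweights the neurons of the two endpoints.

**Theorem 9 (Regularized losses)**
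*Let $\kappa>0$, and let $X$ have a positive continuous density on $S^d$. Let $\mathcal L$ be binary cross-entropy in the logit, or the quadratic loss with $\mathbb EY^2<\infty$. Then, for every $\bar\lambda$,*
$$\sup_{A,B\in\Omega_m(\bar\lambda)}\operatorname{gap}_m(A,B)=o(m^{-1-3/d}).$$

**Proof** Here constants may depend on the whole problem and on $\bar\lambda$. Put $\varepsilon_m=m^{-1-3/d}$. Fix a small $\epsilon>0$ and a sequence of pairs $A,B$ indexed by $m$. It suffices to bound their gap by $C\epsilon\varepsilon_m$ along a subsequence. Because $\kappa>0$, networks with bounded objective have bounded $\ell_1$ norm.

*Step 1: Pruning.* Summing Lemma 2 gives $e(k)\le e(\infty)+C\varepsilon_k$. It also reduces both networks to at most $(1-\epsilon)m-1$ atoms, at cost $C\epsilon\varepsilon_m$. If their larger objective value exceeds $e(\epsilon m)$, Lemma 1 connects them through a network of width at most $\epsilon m$, and we are done.

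Otherwise both values are at most $e(\infty)+C_\epsilon\varepsilon_m$. Continue deleting atoms as long as a deletion costs at most $\epsilon\varepsilon_m/m$. When this stops, every closed $S\subset\mathbb P$ satisfies
$$\limsup_m\frac{\text{number of atoms of }A,B\text{ above }S}m\le C_\epsilon\operatorname{vol}(S)^{3/(2d+3)}.\tag{5}$$
This follows from Lemma 2 with $\rho^d=CV/p$, for any $V>\operatorname{vol}(S)$.

*Step 2: Quadratic expansion.* Put $\nu=B-A$. Strong convexity on bounded predictions and $F((A+B)/2)\ge e(\infty)$ give $\|f_\nu\|^2\le C_\epsilon\varepsilon_m$. The predictors are uniformly Lipschitz, so along a subsequence $f_A$ converges uniformly.

For both losses, $\partial_u^2\mathcal L$ is positive, continuous and independent of the label. Approximate its limiting value, times half the input density, closely enough by a smooth positive $a$. Define $\|\cdot\|$ and $K$ using this $a$. For large $m$,
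$$\mathcal R(f_A+v)=\mathcal R(f_A)+\mathcal R'(f_A)v+\|v\|^2+O(\epsilon\varepsilon_m)\tag{6}$$
whenever the functions $v$ are uniformly Lipschitz and $\|v\|^2\le C_\epsilon\varepsilon_m$. Indeed, such $v$ tend to zero uniformly.

Along a further subsequence, the image of $\nu/\sqrt{\varepsilon_m}$ on $\mathbb P$ equals $\nu_\infty+r_m$, where $r_m\rightharpoonup0$ in $H^{-s}$. We may also assume that $|K^{1/2}r_m|^2$ converges weakly to a measure $\pi$, a defect measure in the sense of Gérard (1991). For smooth $\phi$, the commutator $[K^{1/2},\phi]:H^{-s}\to L^2$ is compact. Hence
$$\varepsilon_m^{-1}\|\phi\nu\|_K^2\to\|\phi\nu_\infty\|_K^2+\int\phi^2d\pi,\tag{7}$$
uniformly on bounded subsets of any finite-dimensional space of such $\phi$.

*Step 3: Cells.* Fix a small $\eta>0$. For small $\ell$, take a smooth partition of unity $\{\phi_Q\}$ on $\mathbb P$ with supports of diameter at most $\ell$ and $|\nabla^j\phi_Q|\le C_{j,\eta}\ell^{-j}$. Arrange that at each point outside a closed set of volume at most $\eta$, some $\phi_Q$ equals $1$. Let $\Pi$ project onto Laplace eigenfunctions of frequency at most $\eta/\ell$. Its rank is at most $C(\eta/\ell)^d$.

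Suppose $\phi=\sum c_Q\phi_Q$, $|c_Q|\le1$ and $\Pi(\phi\nu_\infty)=0$. Then
$$\|\phi\nu_\infty\|_K\le C_{\eta,a}\|(\ell^{-2}-\Delta)^{-s/2}(\phi\nu_\infty)\|_{L^2}\le C'_{\eta,a}\|(\ell^{-2}-\Delta)^{-s/2}\nu_\infty\|_{L^2}.$$
The second inequality follows from the Leibniz rule, duality and interpolation. The right side tends to zero with $\ell$. Fix $\ell\le\eta$ so that its square is at most $\epsilon$.

*Step 4: A path in a polytope.* Consider pairs $(z,t)$ with all coordinates in $[0,1]$. Set $\chi=\sum z_Q\phi_Q$ and $\phi=\chi-t$, and impose the following linear conditions:

- $\Pi(\phi\nu_\infty)=0$ and $\int\phi\,d\pi=0$;
- $f_{\phi\nu}$ is orthogonal to $f_\nu$ and to all linear functions, and $\mathcal R'(f_A)f_{\phi\nu}=0$;
- $\int\phi\,d(|B|-|A|)=0$ and $\sum_{\operatorname{supp}B}\phi=\sum_{\operatorname{supp}A}\phi$.

The all-zero and all-one points are vertices of the resulting polytope. Join them along its edges, and consider the networks $A+\chi\nu$.

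On each edge, all but $C(\eta/\ell)^d$ coordinates stay at $0$ or $1$. So $\chi$ stays at $0$ or $1$ outside a closed set of volume at most $C\eta$. This set comes from a finite list independent of $m$. By (5), if $\eta$ was chosen small enough, it contains at most $\epsilon m/2$ atoms. The last condition then shows that fewer than $m$ atoms are used along the edge.

Since $\chi^2\le\chi$, we have $\int\phi^2d\pi\le t(1-t)\pi(\mathbb P)$. Applying (7) to $\phi$ and to $1$ gives, for large $m$,
$$\|f_{\chi\nu}\|^2=t^2\|f_\nu\|^2+\|\phi\nu\|_K^2\le t\|f_\nu\|^2+2\epsilon\varepsilon_m .$$
By (6) and the remaining conditions,
$$F(A+\chi\nu)\le(1-t)F(A)+tF(B)+C\epsilon\varepsilon_m.$$
Lemma 1 completes the proof. ■

## 5 Sharpness of the Area Law

We return to the unregularized quadratic loss.

**Theorem 10 (Lower bound)**
*For every $d\ge2$ there are a regular input distribution, standard Gaussian when $d$ is even, and $c>0$ with the following property. For every large $m$ there are noiseless labels, a level $\lambda>0$ and $A,B\in\Omega_m(\lambda)$ such that every path from $A$ to $B$ in width at most $m+cm^{1-1/d}$ reaches the loss $\lambda(1+cm^{-1/d})$. Moreover, $e((1-c)m)\le5\lambda$.*

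Thus the powers of $m$ in Theorems 6 and 7 are optimal. The target will contain two boxes of neurons, and the network can afford only one box. Fitting part of a box will cost an extra amount proportional to the boundary of that part.

**Proof**

*Step 1: The interaction.* Fix normal coordinates at $w_0\in\mathbb P$, and let $q(\xi)$ be the principal symbol of $K^{-1}$ there. Away from the origin, its inverse Fourier transform $k_0$ is smooth, even and homogeneous of degree $-\beta$, where $\beta=2d+3$. We arrange a character $\epsilon:\mathbb Z^d\to\{\pm1\}$ such that $J=\epsilon k_0$ satisfies
$$J(e_j)>\tfrac12\sum_{z\ne0}|z_j|\,(-J(z))_+,\qquad1\le j\le d.\tag{8}$$

Suppose $d$ is even and the inputs are standard Gaussian. Then $q=c|\xi|^{d+3}$ and $k_0=c_0|z|^{-\beta}$ with $c_0\ne0$. If $c_0>0$, take $\epsilon=1$. Otherwise take $\epsilon(z)=(-1)^{|z|^2}$, and let $r(t)$ count the lattice points with $|z|^2=t$. Since $|z_j|\le z_j^2$, the right side of (8) is at most
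$$\frac{|c_0|}{2d}\sum_{t\ge2\text{ even}}r(t)\,t^{-d-1/2}\le|c_0|\Big(0.18+\frac1{32}+\frac14\Big)<|c_0|.$$
Here we used $r(2)=2d(d-1)$, $r(4)=2d+16\binom d4$, and $r(t)\le2(2\sqrt t+1)^{d-1}\le2t^{d-1}$ for $t\ge6$.

Suppose $d$ is odd, and take $\epsilon=1$. On $S^{d-1}$, take an even sum of narrow nonnegative bumps of height one at the points $\pm e_j$. Subtract its projection onto spherical harmonics of degree at most $d+3$. This projection is uniformly small, so the extension $k_0$ of degree $-\beta$ satisfies (8).

By the orthogonality, $k_0$ extends to an even homogeneous distribution. Its Fourier transform has degree $d+3$ and is smooth off the origin (Hörmander, 1983, §§3.2 and 7.1). Adding a large multiple of the polynomial $|\xi|^{d+3}$ makes this transform positive without changing $k_0$ off the origin. By (P1), the result equals $q$ for some regular input distribution.

For a subset $S$ of a lattice box, let $\partial S$ be the set of edges of the box leaving $S$. Join $i$ to $i+z$ by translates of a fixed monotone path. Each edge in direction $j$ is used at most $|z_j|$ times. So (8) implies
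$$\sum_{i\in S,\ i'\in\text{box}\setminus S}J(i-i')\ge c|\partial S|.\tag{9}$$
This remains true if each term is changed by a sufficiently small multiple of $|i-i'|^{-\beta}$.

*Step 2: Rooms and anchors.* We use a small $r$, a large $R\ge20$, then a small $\tau$, and finally $h\to0$. Dilate $\mathbb P$ by $1/h$ and multiply $\langle\cdot,\cdot\rangle_*$ by $h^3$. This only changes the unit of loss. The operator $L$ of the rescaled form has uniform local symbol bounds and off-diagonal kernel $O(\operatorname{dist}^{-\beta})$. Within distance $r/h$ of $w_0$, its kernel is
$$k_0(x-y)+o(1)|x-y|^{-\beta}\qquad(r\to0).$$

In this region place two boxes at distance $bR$ from each other. Each consists of $N=b^d$ cubic cells of side $R$, where $b\asymp r/(Rh)$. The open unit ball at the center of a cell is a *room*. Its *pole* $w_i$ is the center plus a fixed vector $x_0$, $|x_0|<1$, chosen in Step 3.

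Let $Z$ be a $\tau$-dense subset of the complement of the rooms in $\mathbb P$. We call its points *anchors*. Given a large $m$, choose $h$ and pad $Z$ so that $m=|Z|+N+2$ and $N\asymp m$. Put
$$\mathcal V=\{\psi\in H^s:\psi=\nabla\psi=0\text{ on }Z\}.$$

Fix one box. Let $\psi$ minimize $\frac12\|\psi\|_*^2-\sum_i\log(\epsilon(i)\psi(w_i))$ over $\mathcal V$, where $i$ runs through that box and the arguments of the logarithms must be positive. The minimizer exists by convexity and coercivity. It satisfies
$$\langle\psi,\phi\rangle_*=\sum_i\frac{\phi(w_i)}{\psi(w_i)}\quad(\phi\in\mathcal V),\qquad\|\psi\|_*^2=N.\tag{10}$$

*Step 3: The shape of $\psi$.* Take a uniformly smooth partition of unity $\{\eta_\alpha\}$ with supports of diameter at most $1/10$. Call $\psi_\alpha=\eta_\alpha\psi$ a *piece*, and put $y_\alpha=\|\psi_\alpha\|_{H^s}$.

For small $\tau$, the anchors in each ball of radius $3$ determine polynomials of degree at most $s$, with uniform constants. The Poincaré inequality on these balls therefore gives
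$$\sum_\alpha\|\eta_\alpha\phi\|_{H^s}^2\le C\|\phi\|_*^2\qquad(\phi\in\mathcal V).\tag{11}$$
Let $0\le W\le1$ satisfy $|\nabla^jW|\le C_j/T$ for $j\ge1$. The commutator $[L,W]$ has order $2s-1$, local bounds $O(1/T)$ and kernel $O(T^{-1}\operatorname{dist}^{1-\beta})$. Using (10) with $\phi=W^2\psi$, we get
$$\|W\psi\|_*^2\le\sum_iW(w_i)^2+\frac CT\sum_{\alpha:\,W\eta_\alpha\not\equiv0}\ \sum_{\alpha'}\frac{\|\psi_\alpha\|_{H^{s-1}}\,y_{\alpha'}}{(1+\operatorname{dist}(\alpha,\alpha'))^{\beta-1}}.\tag{12}$$
We deduce three facts.

(a) *Every $y_\alpha$ is at most $C$, uniformly in the parameters.* Let $y$ be the largest sum of $y_\alpha^2$ over a ball of radius $T$. Take $W=1$ on a neighborhood of this ball, supported in its triple. Then (11) and (12) give $y\le CT^d+Cy/T$. Fix $T$ large.

(b) *As $\tau\to0$, $y_\alpha\to0$ uniformly over pieces at distance at least $1/2$ from all rooms.* Call these pieces *outer*. By (a), $\psi$ is uniformly Lipschitz, so it is $O(\tau)$ outside the rooms. By interpolation, all pieces meeting an outer piece have small $H^{s-1}$ norm. Apply (11) and (12) with $W=\eta_\alpha$.

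(c) *Let $\psi_i$ be the sum of the non-outer pieces near room $i$ of our box. There is $I\ne0$ such that $\int\psi_i\to\epsilon(i)I$ uniformly in $i$, as $r,\tau,h\to0$ and $R\to\infty$.* Let $\mathcal H$ be the space of $H^s(\mathbb R^d)$ functions supported in the closed unit ball, with inner product $\int\phi\,q(D)\phi'$. Test functions of the open ball are dense in it. Choose $x_0$ where the representer of $\phi\mapsto\int\phi$ is nonzero. Then the representer $G$ of evaluation at $x_0$ has $\int G\ne0$.

Along any sequence of parameters and rooms, center the room at the origin. By (a) and the zeros on $Z$, a subsequence of $\psi$ converges locally uniformly to some $\Psi\in\mathcal H$. The kernel bound lets us pass to the limit in (10) for test functions supported in the room. In particular $1/\psi(w_i)$ stays bounded, and $\Psi=G/\Psi(x_0)$. So $\Psi=\epsilon(i)G/\sqrt{G(x_0)}$, which proves (c).

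By (a) and (c), distinct rooms of the box satisfy
$$\langle\psi_i,\psi_{i'}\rangle_*=R^{-\beta}\big(I^2J(i-i')+o(1)|i-i'|^{-\beta}\big).$$
Fix $r$ and $R$ so that (9) applies to these interactions for all small $\tau,h$. Call the resulting constant $c_1>0$. It does not depend on $\tau$ or $h$.

*Step 4: The cost of a cut.* Let $S$ be a set of rooms in our box. Let $D$ be a finite set of points at distance more than $5$ from all room centers. Take a uniformly smooth cutoff $0\le\chi\le1$ that vanishes on $D$. Let it equal the indicator of the union of the cells of $S$, except within distance $1$ of $D$ or of the boundary of that union.

Call $\alpha$ *transitional* if $\chi$ is neither identically $0$ nor identically $1$ on $\operatorname{supp}\eta_\alpha$. There are $O(|\partial S|+N^\gamma+|D|)$ such indices.

Expand $\langle\chi\psi,(1-\chi)\psi\rangle_*$ in pieces.

- Pairs of rooms in our box contribute at least $c_1|\partial S|$.
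- Pairs of rooms in different boxes contribute $O(N^{2-\beta/d})=o(1)$.
- Every other pair contains an outer piece. A contributing pair at distance about $2^j$ lies within $O(2^j)$ of a transitional index. Since $\sum_j2^{2dj-\beta j}<\infty$, (a) and (b) bound these pairs by $o_\tau(1)$ per transitional index.

Also $\langle\chi\psi,\psi\rangle_*=|S|$, by (10). For any prescribed $\eta\in(0,1/4)$, small $\tau$ and $h$ therefore give
$$\|\chi\psi\|_*^2\le|S|-\tfrac12c_1|\partial S|+\eta(N^\gamma+|D|).\tag{13}$$

*Step 5: The target and the endpoints.* Let $\psi^1,\psi^2$ be the functions of Step 2 for the two boxes. Define
$$\mu_j=\sum_{i\in\text{box }j}\frac{\delta_{w_i}}{\psi^j(w_i)},\qquad\mu^*=\Lambda\sum_{z\in Z}\delta_z+\mu_1+\mu_2,\qquad Y=f_{\mu^*}(X),$$
using any lift to the sphere. The large weight $\Lambda$ is chosen last.

By (10), $\mu_j$ is at distance $\sqrt N$ from the span of the $\delta_z$ and their first derivatives, $z\in Z$. The map $w\mapsto\delta_w$ is $C^1$ into $H^{-s}$. So, as $\Lambda\to\infty$, any element of this span is realized with vanishing error by reweighting the heavy neurons and moving them by $O(1/\Lambda)$.

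Let $A$ consist of $\mu_1$, suitably adjusted heavy neurons, and two neurons for the linear part. Define $B$ in the same way with $\mu_2$. Both have width $m$ and loss at most $\lambda:=N+1$. Omitting both boxes gives $e(m-N)\le4N+1$.

*Step 6: The barrier.* An element of $H^{-s}$ supported on $Z$ has order at most one. By Hahn–Banach, functions vanishing near $Z$ are therefore dense in $\mathcal V$. Choose a small $\rho>0$ and approximations of $\psi^1,\psi^2$ that vanish within $\rho$ of $Z$. Make them close enough to change the estimate (14) below by at most $1$, for all the cutoffs of Step 4.

Call a neuron *free* if it is farther than $\rho$ from $Z$. For large $\Lambda$, a network with $F\le2N$ has a neuron within $\rho$ of each anchor. Otherwise a bump $\phi_z$ of height one at that anchor gives $F\ge\Lambda^2/\|\phi_z\|_*^2$. In width $m+g$, such a network thus has at most $N+g+2$ free neurons.

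Let $S_j$ be the set of rooms of box $j$ with no free neuron within $5$ of the center. Let $D$ be the set of free neurons farther than $5$ from all centers. Then
$$|S_1|+|S_2|\ge N-g-2+|D|.$$
Let $\chi_j$ be the cutoff for $S_j$ and $D$. The function $\phi=\chi_1\psi^1+\chi_2\psi^2$, formed from the approximations, vanishes at every neuron. The inner product of its two terms is $o(1)$, because their supports are far apart. By duality and (13), for large $N$,
$$F\ge2\int\phi\,d\mu^*-\|\phi\|_*^2\ge N-g+\tfrac12c_1|\partial S_1|-3\eta N^\gamma.\tag{14}$$

Consider a path from $A$ to $B$ with $F\le2N-1$. By uniform continuity, it gives a finite sequence of networks that changes one neuron at a time and exceeds the maximum loss of the path by at most $1$. Along this sequence, $|S_1|$ goes from $0$ to at least $N-g-2$ in steps of size at most one.

If $g=o(N)$, some network in the sequence has $|S_1|=\lfloor N/2\rfloor$. The edge-isoperimetric inequality in a box gives $|\partial S_1|\ge c_2N^\gamma$ there. Take $\eta\le c_1c_2/24$ and $g\le c_1c_2N^\gamma/8$. Then (14) gives $F\ge N+c_1c_2N^\gamma/4$. Since $N\asymp m$, the theorem follows. ■

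## 6 Related Work

The closest results are those of Freeman and Bruna (2017) and Baturin (2026a,b). In our notation, the revised version of Baturin's paper obtains gaps $O(m^{-1/d})$ at fixed levels and $O(m^{-1/(d+2)})$ near the optimum. Those bounds allow general inputs and nonsmooth losses. Theorem 9 assumes more about both, and goes below the optimal approximation rate $m^{-1-3/d}$ (Matoušek, 1996; Siegel, 2023).

Exact connectivity is known at widths governed by the sample size or by an intrinsic dimension (Nguyen, 2019; Venturi et al., 2019; Kim et al., 2025). Both quantities are infinite for the ReLU population risks considered here. Simsek et al. (2021) show that one extra neuron connects permuted copies of a minimum, the observation used in Lemma 1. Kuditipudi et al. (2019) and Shevchenko and Mondelli (2020) connect networks that tolerate dropping half their neurons. Theorem 6 requires no such property.

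Gluing two configurations at a cost confined to an interface is a familiar idea in pattern formation and in Coulomb and Riesz gases, where it is called screening (Alberti et al., 2009; Petrache and Serfaty, 2017). That idea motivated Lemma 5, and classical nucleation motivated Theorem 7. Lemma 5 handles arbitrary positions and signed weights, with no loss in energy.

## 7 Discussion and Limitations

The dimension is fixed throughout, and we have not tracked how the constants depend on it. The term $m^{1-1/d}$ is much smaller than $m$ only when $m$ is exponentially large in $d$.

The sharp exponent is proved for the unregularized quadratic loss. With a fixed $\ell_1$ penalty we obtain only $o(m^{-1-3/d})$, and do not know whether $O(m^{-1-4/d})$ holds. The target in Theorem 10 depends on $m$, and for odd $d$ the input distribution is not Gaussian.

Our proofs use the ellipticity of $K$. They do not cover empirical losses, deeper networks, or biases modeled by a constant input coordinate. They establish the existence of paths and make no claim about training dynamics.

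## 8 Conclusion

For regular inputs and quadratic loss, the number of extra neurons needed to connect all sublevel sets of width $m$ is $O(m^{1-1/d})$, and this order cannot be improved. An overparameterization factor tending to one therefore suffices for exact connectivity. With only a bounded number of extra neurons, the remaining barriers are smaller than the approximation error by the surface-to-volume ratio $m^{-1/d}$.

## References

G. Alberti, R. Choksi, and F. Otto. Uniform energy distribution for an isoperimetric problem with long-range interactions. *J. Amer. Math. Soc.*, 2009.

S. Baturin. Asymptotic smoothing of the Lipschitz loss landscape in overparameterized one-hidden-layer ReLU networks. Preprint, 2026a.

S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026b.

J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.*, 1981.

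F. Draxler, K. Veschgini, M. Salmhofer, and F. A. Hamprecht. Essentially no barriers in neural network energy landscape. *ICML*, 2018.

C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.

T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov, and A. G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*, 2018.

P. Gérard. Microlocal defect measures. *Comm. Partial Differential Equations*, 1991.

S. Har-Peled. A simple proof of the existence of a planar separator. arXiv preprint, 2011.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

S. Kim, A. Mishkin, and M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. *ICLR*, 2025.

R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.

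J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.

G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 1997.

Q. Nguyen. On connected sublevel sets in deep learning. *ICML*, 2019.

M. Petrache and S. Serfaty. Next order asymptotics and renormalized energy for Riesz interactions. *J. Inst. Math. Jussieu*, 2017.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

E. T. Quinto. The dependence of the generalized Radon transform on defining measures. *Trans. Amer. Math. Soc.*, 1980.

A. Seeger and C. D. Sogge. On the boundedness of functions of (pseudo-)differential operators on compact manifolds. *Duke Math. J.*, 1989.

R. T. Seeley. Complex powers of an elliptic operator. *Proc. Sympos. Pure Math.* 10, 1967.

A. Shevchenko and M. Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. *ICML*, 2020.

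J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

B. Simsek et al. Geometry of the loss landscape in overparameterized neural networks: Symmetries and invariances. *ICML*, 2021.

M. E. Taylor. *Pseudodifferential Operators*. Princeton University Press, 1981.

H. Triebel. *Theory of Function Spaces II*. Birkhäuser, 1992.

L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
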